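# On the Optimal Error Exponents of Multi-Attempt Approximation under Bounded Odds

Claude

*Autonomous unpublished manuscript*

The multi-attempt model of Chung, Ahn and Jasin predicts mixed logit choice from customers' first $k$ preferences. Its error bound is exponential in $k$, but it says little when the assortment is a small part of the catalog. We determine how accurate any approximation with the same parameters can be in that regime. Suppose that $d$ products are not offered, and that in every segment each of them has odds between fixed constants $0<a<b$ of being preferred to all available alternatives. For $k\le d/2$ and exactly known parameters, the optimal worst-case error has order

$$d^{-1/(b-a)}+k^{-2a/(b(b-a))},$$

up to an arbitrarily small change in the second exponent. The multi-attempt and re-scaled multi-attempt models have constant worst-case error throughout this range, whereas an explicit re-weighting of the attempts attains the stated rate. The lower bounds come from a Pólya urn with complex parameters. They extend to the revenue loss in assortment optimization, and they show that every accurate approximation needs exponentially precise parameters.

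*Key words:* mixed logit; multi-attempt model; minimax error; assortment optimization

## 1. Introduction

A firm that carries a few products from a large catalog must predict the behavior of customers whose favorites are mostly unavailable. Chung et al. (2016) approach this task with the *$k$-attempt* model, which follows a customer through her first $k$ preferences. When the true model is a mixture of Multinomial Logits (MNLs), they bound its relative error by $u_{max}(\bar S)^k$. Here $u_{max}(\bar S)$ is the largest probability, over segments, that the favorite alternative is not offered. They also propose a *re-scaled* version, which is exact for a single MNL and is much more accurate in their experiments.

The bound is strong when most first choices are available. However, if $d$ comparable products are left out of a small assortment, then $u_{max}(\bar S)=1-\Theta(1/d)$, and the bound stays away from zero for every $k\le d$. This could mean that the first $k$ preferences contain too little information, or that the two models use the information poorly. To decide, we must consider all approximations that can be built from the same parameters.

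To our knowledge, earlier work does not give the best possible accuracy in this regime. The Markov chain model of Blanchet et al. (2016) uses the 2-attempt parameters, and its guarantee also weakens as first choices become unavailable. Farias et al. (2013) compute worst-case predictions consistent with given data, and Scheid et al. (2026) develop inference for such bounds. We ask instead how far apart the consistent predictions can be. Zhao and Xia (2019) prove that short top lists may fail to identify the parameters of a logit mixture, which by itself does not quantify prediction error. Chierichetti et al. (2024) study the reverse extrapolation, from small assortments to large ones, under general random utility. Aiyer and Shao (2026) obtain exponential rates in a different observation model, where the same person repeats a comparison.

**Our contribution.** We assume that, in every segment, the odds that an unoffered product beats all available alternatives lie in $[a,b]$, where $0<a<b$ are fixed. Define

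$$\alpha=\frac1{b-a},\qquad \gamma=\frac{2a}{b(b-a)}.$$

For $k\le d/2$ and every $\varepsilon>0$, the smallest worst-case error $\mathcal E_k$ attainable from exact $k$-attempt parameters satisfies

$$c\,(d^{-\alpha}+k^{-\gamma-\varepsilon})\le\mathcal E_k\le C\,(d^{-\alpha}+k^{-\gamma+\varepsilon}),$$

where $c,C>0$ depend only on $a,b,\varepsilon$.

The two existing models have constant worst-case error even when $k=d/2$. In contrast, our explicit formula reaches any fixed accuracy in all large enough catalogs with a number of attempts that does not grow with the catalog. No formula, however, converges exponentially. The term $d^{-\alpha}$ remains even at $k=d$, although one more attempt gives the exact answer. We also prove that high accuracy requires exponentially precise inputs. The upper bound is therefore a statement about what the parameters determine, and is not a practical estimation procedure.

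Several tools in the proofs are classical. Indistinguishable mixtures come from linear programming duality, as in moment-matching lower bounds. Our use of the Poisson integral follows the theory of weighted polynomial approximation (Koosis 1988). The upper bound uses analytic continuation along a strip (see Trefethen 2020) and compares sampling with and without replacement through symmetric polynomials (see Bobkov 2005, Roos 2015). The main ingredient specific to logit choice is the urn identity in Lemma 2.

## 2. Choice Approximation Models

The products form a set $\mathcal N$, and $0$ denotes no purchase. Fix an offer set $S$ containing product 1, and write $S_0=S\cup\{0\}$, $\bar S=\mathcal N\setminus S$ and $d=|\bar S|$. Segment $m$ has probability $\theta_m$ and weights $u_{im}\ge0$, so that

$$\pi(i,S)=\sum_{m=1}^M\theta_m\,\pi_m(i,S),\qquad \pi_m(i,S)=\frac{u_{im}}{\sum_{j\in S_0}u_{jm}}.$$

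The number of segments is finite but unrestricted.

**ASSUMPTION 1 (Bounded odds).** *In every segment $m$, the total weight of $S_0$ is positive and*

$$x_{jm}:=\frac{u_{jm}}{\sum_{i\in S_0}u_{im}}\in[a,b]\qquad\text{for all }j\in\bar S.$$

Like a bound on $u_{max}(\bar S)$, this places no restriction on how weight is divided within $S_0$.

Let $1\le k\le d$. For $J\subseteq\mathcal N$, let $\lambda_{Ji}$ be the probability that the alternatives preferred to $i$ are exactly those in $J$. The *$k$-attempt parameters* are the $\lambda_{Ji}$ with $|J|<k$. For $i\notin J$ we have

$$\pi(i,\mathcal N\setminus J)=\sum_{J'\subseteq J}\lambda_{J'i}.\tag{1}$$

By Möbius inversion, knowing these parameters is equivalent to knowing the choice probabilities of all assortments that omit fewer than $k$ products.

An *approximation* $\hat\pi$ is any function of these parameters. It may depend on $S,\mathcal N,k,a,b$. We study

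$$\mathcal E_k=\inf_{\hat\pi}\ \sup_\pi\ \max_{i\in S_0}|\hat\pi(i,S)-\pi(i,S)|,$$

where the supremum is over mixed logit models that satisfy Assumption 1.

Put $\mathcal L=\{d-k+1,\dots,d\}$ and $h=\pi a\alpha$. For $x\in[a,b]^{\bar S}$ and $0\le L\le d$, write $x(A)=\sum_{j\in A}x_j$ and

$$g_L(x)=\binom dL^{-1}\sum_{A\subseteq\bar S,\ |A|=L}\frac1{1+x(A)}.$$

The positive constants $c,C$ may change from line to line. They depend only on $a,b$ and on parameters that we explicitly fix, and never on $k,d,M$ or $|S|$.

### 2.1. Multi-Attempt and Re-scaled Multi-Attempt Models

The two approximations of Chung et al. (2016) are

$$\hat\pi_k(i,S)=\sum_{J\subseteq\bar S,\ |J|<k}\lambda_{Ji},\qquad \hat\pi_k^R(i,S)=\frac{\hat\pi_k(i,S)}{\sum_{j\in S_0}\hat\pi_k(j,S)}.$$

For $i\in\{0,1\}$, let *segment $(x,i)$* have weights $x$ on $\bar S$, weight one on $i$, and weight zero on the rest of $S_0$.

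**PROPOSITION 1.** *For $k\le d/2$, there is a two-segment model satisfying Assumption 1 on which both $\hat\pi_k$ and $\hat\pi_k^R$ have error at least $c$.*

*Proof.* Give probability $1/2$ to each of the segments $((a,\dots,a),1)$ and $((b,\dots,b),0)$. Then $\pi(1,S)=\pi(0,S)=1/2$. When all odds equal $\xi$, the first $k$ preferences all lie in $\bar S$ with probability $e^{-\Lambda(\xi)}$, where

$$\Lambda(\xi)=\sum_{L\in\mathcal L}\ln\Big(1+\frac1{L\xi}\Big)\le\frac1\xi.$$

Thus $\hat\pi_k(1,S)$ has error at least $e^{-1/a}/2$.

The ratio of corresponding terms of $\Lambda(a)$ and $\Lambda(b)$ exceeds one and tends to $b/a$ as $L\to\infty$. Hence $\Lambda(a)\ge(1+c)\Lambda(b)$, and

$$\frac{\hat\pi^R_k(1,S)}{\hat\pi^R_k(0,S)}\ge\inf_{0<\xi\le1/b}\frac{1-e^{-(1+c)\xi}}{1-e^{-\xi}}>1.$$

The true ratio is one. ■

We do not use Corollary 1 of their working paper. For an MNL and $k\ge2$, its lower bound can exceed the true probability, which conflicts with their Lemma 1.

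### 2.2. Lower Bounds for Every Approximation

We first turn a signed measure on odds vectors into two choice models. For a function $\mu$ on $\{a,b\}^d$, let

$$\|\mu\|=\sum_x|\mu(x)|,\qquad \Delta_L(\mu)=\sum_x\mu(x)g_L(x).$$

We call $\mu$ *symmetric* if it is invariant under permutations of the coordinates. In that case $\Delta_L(\mu)=\sum_x\mu(x)/(1+x(A))$ for every $A$ of size $L$.

**LEMMA 1.** *Let $\mu$ be real and symmetric, with $\|\mu\|\le1$. There are models $\pi^+,\pi^-$ satisfying Assumption 1 such that*

$$\pi^+(1,S)-\pi^-(1,S)=\Delta_0(\mu).$$

*On every assortment with $L\ge1$ products from $\bar S$, their choice probabilities differ by at most $|\Delta_L(\mu)|$.*

*Proof.* Choose a probability distribution $\bar\mu\ge|\mu|$. In model $\pi^\pm$, give segment $(x,1)$ probability $(\bar\mu(x)\pm\mu(x))/2$, and give segment $(x,0)$ probability $(\bar\mu(x)\mp\mu(x))/2$.

Consider an assortment that meets $\bar S$ in a set $A$ of size $L$. If it contains product 1, then $\pi^+-\pi^-$ equals $\Delta_L$ at product 1, equals $-\Delta_L$ at alternative 0, and vanishes elsewhere. If it omits product 1 and $L\ge1$, the difference equals $-\Delta_L$ at alternative 0 and vanishes on $S$. The differences sum to zero, so by symmetry the difference at each product of $A$ is $\Delta_L/L$. ■

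If all odds equal $1/z$, then $g_L=z/(z+L)$. The next lemma reproduces these values for complex $z$ using only the odds $a$ and $b$. Let $(p)_j=p(p+1)\cdots(p+j-1)$. For $z\notin\{-1,\dots,-d\}$, set

$$p=\alpha(bz-1),\qquad q=\alpha(1-az),$$

so that $p+q=z$ and $ap+bq=1$. For $x\in\{a,b\}^L$ with $j$ entries equal to $a$, define

$$\mu_z(x)=\frac{(p)_j\,(q)_{L-j}}{(z+1)_L}\,\big(1+aj+b(L-j)\big).\tag{2}$$

For $p,q>0$, this is a size-biased Pólya urn distribution. In $\|\mu_z\|$ and $\Delta_L(\mu_z)$, the vectors have length $d$.

**LEMMA 2.** *We have $\Delta_0(\mu_z)=1$ and $\Delta_L(\mu_z)=z/(z+L)$ for $1\le L\le d$. Moreover, $\|\mu_0\|\le Cd^\alpha$. For fixed $\beta\in(1/b,1/a)$ and all real $\omega$,*

$$\|\mu_{\beta+\mathrm i\omega}\|\le C(1+|\omega|)^{3/2}e^{h|\omega|}.\tag{3}$$

*Proof.* With $X=aj+b(L-j)$, the two relations between $p$ and $q$ give

$$(p+j)(1+X+a)+(q+L-j)(1+X+b)=(z+L+1)(1+X).$$

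Hence $\mu_z(x,a)+\mu_z(x,b)=\mu_z(x)$, so every marginal of $\mu_z$ is again given by (2). Vandermonde's identity now yields

$$\Delta_L(\mu_z)=\sum_{j=0}^L\binom Lj\frac{(p)_j(q)_{L-j}}{(z+1)_L}=\frac{(z)_L}{(z+1)_L},$$

which proves the first claim.

At $z=0$ we have $p=-\alpha$ and $q=\alpha$. Therefore

$$\|\mu_0\|\le(1+bd)\sum_{j=0}^d\frac{|(-\alpha)_j|}{j!}\,\frac{(\alpha)_{d-j}}{(d-j)!}\le Cd\sum_{j=0}^d(1+j)^{-\alpha-1}(1+d-j)^{\alpha-1}.$$

The terms with $j\le d/2$ contribute $O(d^{\alpha-1})$ to the last sum, and the others contribute $O(d^{-1})$. Thus $\|\mu_0\|\le Cd^\alpha$.

For $z=\beta+\mathrm i\omega$, both $p$ and $q$ have positive real parts. In terms of the Beta function,

$$\mu_z(x)=\frac z{\mathrm B(p,q)}\int_0^1\xi^{p+j-1}(1-\xi)^{q+d-j-1}\big(a\xi+b(1-\xi)\big)\,\mathrm d\xi.$$

Taking absolute values and summing over $x$ gives

$$\|\mu_z\|\le b|z|\,\frac{\mathrm B(\operatorname{Re}p,\operatorname{Re}q)}{|\mathrm B(p,q)|}.$$

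By Stirling's formula on vertical lines,

$$|\mathrm B(p,q)|\ge c(1+|\omega|)^{-1/2}e^{-\frac\pi2(b\alpha+a\alpha-1)|\omega|}.$$

Since $b\alpha+a\alpha-1=2a\alpha$, this proves (3). ■

**The barrier from catalog size.** The choice $z=0$ gives an explicit example.

**THEOREM 1.** *For every $d\ge1$, there are two models satisfying Assumption 1 that agree on every assortment meeting $\bar S$, and whose values of $\pi(1,S)$ differ by at least $cd^{-\alpha}$. In particular, they have the same $k$-attempt parameters for every $k\le d$.*

*Proof.* Apply Lemma 1 to $\mu=\mu_0/\|\mu_0\|$. By Lemma 2, $\Delta_L(\mu)=0$ for $L\ge1$ and $\Delta_0(\mu)\ge cd^{-\alpha}$. ■

To illustrate, take $a=1$ and $b=2$. Then $\mu_0$ puts mass $2d+1$ on $(2,\dots,2)$ and mass $-2$ on each vector with a single entry 1. For $L\ge1$,

$$\Delta_L(\mu_0)=\frac{2d+1}{1+2L}-\frac{2(d-L)}{1+2L}-\frac{2L}{2L}=0,$$

while the two models differ at $S$ by $1/(4d+1)$.

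**The barrier from the number of attempts.** The second bound does not improve as the catalog grows. We allow the observed choice probabilities to have a tolerance $\eta$, with $\eta=0$ representing exact parameters.

**THEOREM 2.** *Fix $\varepsilon>0$. Let $k\le d/2$, $0\le\eta\le1$ and $K=\min\{k,\ln(e/\eta)\}$, with $K=k$ when $\eta=0$. There are two models satisfying Assumption 1 whose choice probabilities differ by at most $\eta$ on every assortment that omits fewer than $k$ products, and whose values of $\pi(1,S)$ differ by at least $cK^{-\gamma-\varepsilon}$. The constant does not depend on $\eta$.*

*Proof.* Linear programming duality gives

$$\begin{aligned}\delta&:=\max\{\Delta_0(\mu):\ \|\mu\|\le1,\ |\Delta_L(\mu)|\le\eta\ \text{ for }L\in\mathcal L\}\\&\phantom{:}=\min_w\Big\{\max_{x\in\{a,b\}^d}\Big|1-\sum_{L\in\mathcal L}w_Lg_L(x)\Big|+\eta\sum_{L\in\mathcal L}|w_L|\Big\}.\end{aligned}$$

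Averaging over permutations makes an optimal $\mu$ symmetric. By Lemma 1, it suffices to show $\delta\ge cK^{-\gamma-\varepsilon}$. Note that $0<\delta\le1$, because $\mu_0/\|\mu_0\|$ and $w=0$ are feasible.

Take an optimal $w$, and define

$$R(z)=1-\sum_{L\in\mathcal L}w_L\frac z{z+L}.$$

Fix $\beta\in(1/b,1/a)$ with $2a\alpha\beta\le\gamma+\varepsilon$. Lemma 2 gives $R(z)=\sum_x\mu_z(x)\big(1-\sum_Lw_Lg_L(x)\big)$, and hence

$$|R(\beta+\mathrm i\omega)|\le C\delta(1+|\omega|)^{3/2}e^{h|\omega|}.\tag{4}$$

We claim also that

$$\ln|R(\beta+\mathrm i\omega)|\le CK+K\ln(|\omega|/K)\qquad\text{for }|\omega|\ge K.\tag{5}$$

If $K=\ln(e/\eta)$, this follows from $|R(\beta+\mathrm i\omega)|\le1+\sum_L|w_L|\le e/\eta$.

If $K=k$, write $R$ as a polynomial of degree at most $k$ divided by $\prod_L(z+L)$. The modulus of the denominator at $\beta+\mathrm i\omega$ increases with $|\omega|$. By Chebyshev's growth bound, a polynomial of degree at most $k$ that is bounded by one on $[-k,k]$ is bounded by $(2|\omega|/k)^k$ at real $|\omega|\ge k$. Thus

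$$|R(\beta+\mathrm i\omega)|\le(2|\omega|/k)^k\max_{|\omega'|\le k}|R(\beta+\mathrm i\omega')|,$$

and (4) implies (5).

To remove the poles of $R$, let

$$\Pi(z)=\prod_{L\in\mathcal L}\frac{L+z}{L+2\beta-z}.$$

The function $R\Pi$ is bounded and analytic on $\operatorname{Re}z\le\beta$, and $|\Pi|=1$ on the boundary line. Also $R(0)=1$, and $\Pi(0)\ge e^{-2\beta}$ because $\sum_{L\in\mathcal L}1/L\le1$. The Poisson inequality for $\ln|R\Pi|$ therefore gives

$$-2\beta\le\int_{-\infty}^\infty\ln|R(\beta+\mathrm i\omega)|\,\frac{\beta\,\mathrm d\omega}{\pi(\beta^2+\omega^2)}.$$

By (5), the range $|\omega|\ge K$ contributes at most $C$. Using (4) on the remaining range, we obtain

$$\frac2\pi\arctan\Big(\frac K\beta\Big)\ln\frac1\delta\le\frac{h\beta}\pi\ln\Big(1+\frac{K^2}{\beta^2}\Big)+C\le2a\alpha\beta\ln K+C.$$

Since $K\ge1$, the reciprocal of $\frac2\pi\arctan(K/\beta)$ is at most $1+C/K$. Consequently, $\ln(1/\delta)\le(\gamma+\varepsilon)\ln K+C$. ■

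Thus, for $k\le d/2$, guaranteeing a small error $\delta$ requires both $k$ and $\ln(1/\eta)$ to be at least of order $\delta^{-1/(\gamma+\varepsilon)}$.

**Positive weights.** The zero weights in Lemma 1 are not essential. Let $\mathcal D$ be the convex set of observation vectors generated by models with positive weights that satisfy Assumption 1. Replace every zero weight in an indistinguishable pair by $\xi>0$. The two observation vectors then differ by an element of $\mathcal D-\mathcal D$ that tends to zero with $\xi$. The set $\mathcal D-\mathcal D$ is convex and symmetric, so it is a neighborhood of zero in its linear span. We can therefore cancel the discrepancy exactly by mixing in positive models with probability tending to zero. The gap at $S$ changes by $o(1)$.

### 2.3. Re-weighted Multi-Attempt Model

We now construct an approximation that matches both barriers. Let $\bar\pi_L(i)$ be the average of $\pi(i,S\cup A)$ over the subsets $A\subseteq\bar S$ of size $L$. For $i\in S_0$ and $L\in\mathcal L$, equation (1) gives

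$$\bar\pi_L(i)=\sum_{l=0}^{d-L}\frac{\binom{d-L}l}{\binom dl}\sum_{J\subseteq\bar S,\ |J|=l}\lambda_{Ji}.$$

Fix $\rho\in(0,2a\alpha)$ and define

$$P(z)=\prod_{j=1}^k\Big(1-\frac{\rho z}j\Big),\qquad w_L=P(-L)\prod_{L'\in\mathcal L\setminus\{L\}}\frac{L'}{L'-L}.$$

The *re-weighted $k$-attempt model* is

$$\hat\pi_k^W(i,S)=\sum_{L\in\mathcal L}w_L\,\bar\pi_L(i).$$

It has the same terms as $\hat\pi_k$, with one coefficient for each attempt. The weights satisfy

$$1-\sum_{L\in\mathcal L}w_L\frac z{z+L}=P(z)\prod_{L\in\mathcal L}\frac L{L+z}.\tag{6}$$

Indeed, both sides are bounded at infinity, have the same residues, and equal one at zero.

**THEOREM 3.** *Fix $\rho\in(0,2a\alpha)$ and put $\nu=\rho(1-a/b)$. There are $c_0,C>0$ such that, under Assumption 1 and whenever $\max\{k,k^\nu\}\le c_0d$,*

$$|\hat\pi_k^W(i,S)-\pi(i,S)|\le Ck^{-\rho/b}\,\pi(i,S)\qquad\text{for all }i\in S_0.$$

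*Proof.* We have $\bar\pi_L(i)=\sum_m\theta_m\pi_m(i,S)g_L(x_m)$, where $x_m$ is the odds vector of segment $m$. It is therefore enough to prove

$$\Big|1-\sum_{L\in\mathcal L}w_Lg_L(x)\Big|\le Ck^{-\rho/b}\qquad\text{for every }x\in[a,b]^d.\tag{7}$$

Fix $x$. No constant below depends on it. We take $c_0\le1/2$, so that $L>d/2$ for all $L\in\mathcal L$. Note also that $\nu<2$.

*Step 1: An expansion of $g_L$.* Define

$$\phi(s)=\frac1d\sum_je^{-x_js},\qquad \ell(s)=-\ln\phi(s).$$

On the real line, $\ell(0)=0$ and $a\le\ell'\le b$. Let $s(t)$ be the inverse of $\ell$, and put

$$F(t)=e^{-s(t)},\qquad y_j(t)=e^{t-x_js(t)}-1,\qquad H_r(t)=-F'(t)\,\frac{\sigma_r(y(t))}{\binom dr},$$

where $\sigma_r$ is the elementary symmetric polynomial of degree $r$. Write $1/(1+x(A))=\int_0^\infty e^{-s-sx(A)}\,\mathrm ds$, substitute $s=s(t)$, and average $\prod_{j\in A}(1+y_j)$ over $A$. This gives

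$$g_L(x)=\int_0^\infty e^{-Lt}\sum_{r=0}^L\binom LrH_r(t)\,\mathrm dt.\tag{8}$$

By construction, $\sum_jy_j=0$. For any complex vector with zero sum and $r\ge1$,

$$|\sigma_r(y)|\le\Big(\frac er\sum_j|y_j|^2\Big)^{r/2}.\tag{9}$$

To see this, note that $|1+v|^2\le e^{2\operatorname{Re}v+|v|^2}$ implies $|\prod_j(1+\xi y_j)|\le\exp(|\xi|^2\sum_j|y_j|^2/2)$. Now apply Cauchy's estimate on the circle $|\xi|^2=r/\sum_j|y_j|^2$.

With $D=\mathrm d/\mathrm dt$, define

$$G_0=F,\qquad G_r=-\frac1r\binom{D-1}{r-1}H_r\quad(r\ge1).$$

We will use two formulas, valid for any function $G$ analytic near $t$:

$$\binom{D-1}{r-1}G(t)=\operatorname*{Res}_{\xi=0}\frac{G(t+\xi)}{(e^\xi-1)^r},\qquad P(-D)G(t)=-\operatorname*{Res}_{\zeta=1}\frac{G(t-\rho\ln\zeta)}{\zeta(1-\zeta)^{k+1}}.\tag{10}$$

Each side is a differential operator with constant coefficients. It thus suffices to check (10) on exponentials, where it follows from the binomial series.

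*Step 2: Analytic continuation.* We show that $s(t)$ extends analytically to the strip $|\operatorname{Im}t|<h$. We also show that, for any fixed $h'<h$ and $t_0>0$,

$$|H_r(t)|+|G_r(t)|\le Ce^{-\operatorname{Re}t/b}\Big(\frac{Cr}d\,e^{(1-a/b)\operatorname{Re}t}\Big)^{r/2}\tag{11}$$

whenever $|\operatorname{Im}t|\le h'$ and $\operatorname{Re}t\ge-t_0$. For $r=0$ the last factor is one.

For $|\operatorname{Im}s|<\pi\alpha$, the numbers $e^{-x_js}$ lie in a sector of opening $(b-a)|\operatorname{Im}s|<\pi$. Projecting onto its bisector, with $\chi=\cos((b-a)\operatorname{Im}s/2)>0$, gives

$$\chi\,\phi(\operatorname{Re}s)\le|\phi(s)|\le\phi(\operatorname{Re}s),\qquad|\phi'(s)|\ge a\chi\,\phi(\operatorname{Re}s).$$

The average $\phi(s)$ lies in the same sector. Hence $\ell$ is analytic on $|\operatorname{Im}s|<\pi\alpha$ and satisfies

$$|\operatorname{Im}\ell(s)|\ge a|\operatorname{Im}s|,\qquad|\ell'(s)|\ge a\chi,\qquad0\le\operatorname{Re}\ell(s)-\ell(\operatorname{Re}s)\le\ln(1/\chi).\tag{12}$$

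By the first and third inequalities, every compact subset of $|\operatorname{Im}t|<h=\pi a\alpha$ has a compact preimage. Over this strip, $\ell$ is therefore a proper local homeomorphism, hence a covering map. The strip is simply connected, so the real inverse $s(t)$ extends analytically to all of it.

Now let $|\operatorname{Im}t|\le h'$ and $\operatorname{Re}t\ge-t_0$. Then $\chi\ge\cos(\pi h'/(2h))$. From (12) and the real slope bounds on $\ell$, we get

$$|s'(t)|\le C,\qquad\operatorname{Re}s(t)\ge\operatorname{Re}t/b-C.$$

Thus $|F|+|F'|\le Ce^{-\operatorname{Re}t/b}$ and $|1+y_j|\le Ce^{(1-a/b)\operatorname{Re}t}$. The average of the numbers $|1+y_j|$ equals $\phi(\operatorname{Re}s)/|\phi(s)|\le C$. Since the $y_j$ sum to zero,

$$\frac1d\sum_j|y_j|^2\le\frac1d\sum_j|1+y_j|^2\le Ce^{(1-a/b)\operatorname{Re}t}.$$

Together with (9) and $\binom dr\ge(d/r)^r$, this proves (11) for $H_r$ and $G_0$. For the other $G_r$, apply the bound on $H_r$ in a slightly larger region, and evaluate the first residue in (10) on a circle of small fixed radius. This costs a factor $C^r$, which (11) absorbs.

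*Step 3: The terms of low order.* Let $r\le d/2$. By (11) and Cauchy's estimates, $H_r$, $G_r$ and each of their derivatives are $O(e^{rt/2})$ as $t\to\infty$. Since $r/2<L$, the integrations by parts below have no boundary terms at infinity.

Every $y_j$ vanishes at zero, so $H_r$ vanishes there to order at least $r$. Also $-G_r'=\binom DrH_r$. It follows that $G_0(0)=1$, that $G_r(0)=0$ for $r\ge1$, and that

$$I_{L,r}:=\binom Lr\int_0^\infty e^{-Lt}H_r(t)\,\mathrm dt=-\int_0^\infty e^{-Lt}G_r'(t)\,\mathrm dt.$$

On these functions, $L-D$ is inverted by the operator $G\mapsto\int_0^\infty e^{-L\xi}G(\cdot+\xi)\,\mathrm d\xi$, which commutes with $D$. We may therefore substitute $z=-D$ in (6), apply both sides to $G_r$, and evaluate at zero:

$$G_r(0)-\sum_{L\in\mathcal L}w_LI_{L,r}=\mathbb E\big[P(-D)G_r(\tau)\big].\tag{13}$$

Here $\tau$ is a sum of independent exponential variables with rates $L\in\mathcal L$.

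Since $\pi\rho/2<h$, we can fix $\psi\in(\pi/2,\pi)$ with $\rho\psi<h$. Evaluate the second residue in (10) on the boundary of

$$\{\zeta:\ \epsilon_r\le|\zeta|\le3,\ |\arg\zeta|\le\psi\},\qquad\epsilon_r=\frac{r+1}{k+r+1}.$$

On this contour, (11) gives

$$|G_r(\tau-\rho\ln\zeta)|\le C|\zeta|^{\rho/b}e^{r\tau/2}\big(Cr\epsilon_r^{-\nu}/d\big)^{r/2}.$$

The factor $|1-\zeta|^{-k-1}$ is at most $e^{2(r+1)}$ on the inner arc and at most $2^{-k}$ on the outer arc. On the two straight segments it is at most $e^{-ck|\zeta|}$, because $|1-\zeta|\ge1+|\zeta||\cos\psi|$ there. Hence

$$\oint|\zeta|^{\rho/b-1}|1-\zeta|^{-k-1}\,|\mathrm d\zeta|\le C^{r+1}k^{-\rho/b}.$$

Furthermore,

$$r\epsilon_r^{-\nu}\le4\max\{r,k,k^\nu\},\qquad\mathbb Ee^{r\tau/2}\le(1-r/d)^{-k}\le e^r.$$

For some constant $C_1$, the absolute value of (13) is therefore at most

$$Ck^{-\rho/b}\big(C_1\max\{r,k,k^\nu\}/d\big)^{r/2}.$$

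Let $0<c_0\le c_1\le\min\{1/2,1/(4C_1)\}$, and put $g_L^*=\sum_{r\le c_1d}I_{L,r}$. Summing a geometric series yields

$$\Big|1-\sum_{L\in\mathcal L}w_Lg_L^*\Big|\le Ck^{-\rho/b}.\tag{14}$$

*Step 4: The remaining terms.* Returning to the real variable $s$ in (8), we have

$$g_L(x)-g_L^*=\int_0^\infty e^{-s}Z(s)\,\mathrm ds,\qquad Z(s)=\phi(s)^L\sum_{c_1d<r\le L}\frac{\binom Lr}{\binom dr}\sigma_r(y),$$

where $|y_j|\le e^{bs}-1$. Define $s_1$ by $e^{bs_1}-1=\sqrt{c_1/(4e)}$.

For $s\le s_1$ and $r>c_1d$, inequality (9) gives $|\sigma_r(y)|\le2^{-r}$. Thus $|Z(s)|\le2^{1-c_1d}$.

For $s>s_1$, write $Z(s)$ as the average of $e^{-sx(A)}$ minus the terms with $r\le c_1d$. This gives

$$|Z(s)|\le e^{-aLs}\Big(1+\sum_{r\le c_1d}\binom dre^{bsr}\Big)\le2e^{-ads/2}(e/c_1)^{c_1d}e^{bc_1ds}.$$

As $c_1\to0$, the number $s_1$ has order $\sqrt{c_1}$. We can therefore fix $c_1$ so small that $bc_1\le a/8$ and $c_1\ln(e/c_1)\le as_1/8$. The last bound is then at most $2e^{-ads_1/4}$. Combining the two ranges gives $|g_L(x)-g_L^*|\le2e^{-c_2d}$, with $c_2>0$ independent of $c_0$.

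Finally, the definition of the weights gives

$$\sum_{L\in\mathcal L}|w_L|\le\frac{((1+\rho)d)^k}{k!}\cdot\frac{(2d)^{k-1}}{(k-1)!}\le\Big(\frac{Cd}k\Big)^{2k}.$$

For small enough $c_0$, this is at most $e^{c_2d/2}$ whenever $k\le c_0d$. Replacing $g_L^*$ by $g_L(x)$ in (14) thus costs at most $2e^{-c_2d/2}\le Ck^{-\rho/b}$, which proves (7). ■

Re-weighting is compatible with re-scaling. If $\hat\pi_k^W$ has relative error $\delta<1$, dividing it by its sum over $S_0$ gives a probability vector with relative error at most $2\delta/(1-\delta)$. That vector is exact for an MNL, because $\hat\pi_k^W(\cdot,S)$ is then proportional to $\pi(\cdot,S)$.

**The optimal error.** The three theorems combine as follows.

**COROLLARY 1.** *Fix $\varepsilon>0$. Under Assumption 1, for $1\le k\le d/2$,*

$$c\,(d^{-\alpha}+k^{-\gamma-\varepsilon})\le\mathcal E_k\le C\,(d^{-\alpha}+k^{-\gamma+\varepsilon}).$$

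*If $b<2a$, then $\mathcal E_k=\Theta(d^{-\alpha})$ uniformly over $d^{\,b/(2a)+\varepsilon}\le k\le d$.*

*Proof.* An approximation makes the same prediction for two models with the same parameters, so it errs by at least half their gap on one of them. Theorems 1 and 2 give the lower bound.

For the upper bound, let $k\le d$ and choose $\rho\in(0,2a\alpha)$ with $\rho/b\ge\gamma-\varepsilon$. Apply Theorem 3 with

$$k'=\big\lfloor\min\{k,\ c_0d,\ (c_0d)^{1/\nu}\}\big\rfloor$$

attempts. Since $\rho/(b\nu)=\alpha$, the error is at most $C(k^{-\rho/b}+d^{-\alpha})$. If $k'=0$, then $d$ is bounded and this estimate is trivial.

For the last claim, choose $\rho$ so close to $2a\alpha$ that $(\rho/b)(b/(2a)+\varepsilon)\ge\alpha$. The upper bound is then $Cd^{-\alpha}$, which matches Theorem 1. ■

When $b<2a$, a sublinear number of attempts is thus as informative as $d$ attempts, up to a constant factor. The error then drops to zero at attempt $d+1$.

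## 3. Assortment Optimization

Let $r_i\ge0$ be the revenue of product $i$. Suppose that the hypotheses of Theorem 3 hold for every nonempty feasible assortment, with relative error at most $\delta<1$. Then maximizing $\sum_{i\in S}r_i\hat\pi_k^W(i,S)$ earns at least a fraction $(1-\delta)/(1+\delta)$ of the optimal revenue. For example, if all weights within a segment differ by a factor of at most $\kappa>1$ and at most $U$ products may be offered, Assumption 1 holds with $a=1/(\kappa(U+1))$ and $b=\kappa/2$.

One might hope that choosing an assortment requires less information than predicting its sales. The same lower bounds nevertheless apply, even with unlimited computation.

**COROLLARY 2.** *Fix $\varepsilon>0$ and let $k\le d/2$. Suppose that product 1 has revenue 1 and that $d$ other products have revenue $1/2$. Consider any rule, possibly randomized, that selects an unconstrained assortment from the $k$-attempt parameters. On some model satisfying Assumption 1 for $S=\{1\}$, its expected revenue loss is at least $c(d^{-\alpha}+k^{-\gamma-\varepsilon})$.*

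*Proof.* Take the pair from Theorem 1 or from Theorem 2 with $\eta=0$, whichever has the larger gap $\Delta_0$. By the construction in Lemma 1, the assortment $\{1\}\cup A$ earns $(1\pm\Delta_{|A|})/2$ under $\pi^\pm$. An assortment without product 1 earns at most $1/2$ under either model. Hence the two revenues of any assortment sum to at most one.

Offering only product 1 earns $(1+\Delta_0)/2$ under $\pi^+$. Offering everything earns $1/2$ under $\pi^-$, since $\Delta_d=0$. The rule has the same output distribution under both models, so its two expected losses sum to at least $\Delta_0/2$. ■

## 4. Concluding Remarks

Under bounded odds and for $k\le d/2$, exact multi-attempt parameters determine choice probabilities far more accurately than truncation or re-scaling reveals. The best attainable convergence is polynomial, with exponent $1/(b-a)$ in the number of unoffered products and $2a/(b(b-a))$ in the number of attempts.

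Three questions remain. We have not removed the $\varepsilon$ from the second exponent. When $b>2a$, our bounds do not match for $k$ close to $d$. Finally, our hard instances divide weight very unevenly within $S_0$, and we do not know the optimal exponents when those weights must also be comparable.
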